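\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathcal E}
\newcommand{\U}{\mathrm U}

\title{Classification and Exact Solution of Crossover Ensembles\\ for Chaotic Cavities with Ideal Leads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chaotic cavity with ideal leads, at a fixed energy, when time-reversal symmetry is partly broken. For both the orthogonal-unitary and the symplectic-unitary crossover we find all ensembles of scattering matrices that are invariant under time-reversal symmetric mixing of the channels and consistent under the closing of channels. They are the mixtures of the circular unitary ensemble and a family indexed by the entire functions $e^{\gamma w}\prod_j(1+x_jw)$, with $\gamma\ge0$ and $0\le x_j\le1$. We solve every member of the family for every number of channels: its Fourier coefficients on the unitary group are determinants of explicit double integrals. The $x_j$ describe non-reciprocal elements such as circulators. The case $x=0$ is proved to be the limit of the Pandey-Mehta Hamiltonian at the band centre, the standard model of a cavity in a magnetic field. We obtain the joint distribution of the transmission eigenvalues, the average and variance of the conductance, and the average shot-noise power. The Brownian motion model reproduces these three quantities asymptotically for many channels, but at no intermediate time does it give the transmission eigenvalue distribution of a consistent ensemble.
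\end{abstract}

\section{Introduction}

The scattering matrix $S$ of a chaotic cavity with ideal leads belongs to the circular orthogonal or symplectic ensemble (COE, CSE) when time reversal is a symmetry, and to the circular unitary ensemble (CUE) when that symmetry is fully broken. In these three cases the joint probability density (jpd) of the transmission eigenvalues is known for any number of channels \cite{Bnkr}. A weak magnetic field produces intermediate statistics, which have been studied in two ways.

The first is to let $S$ perform a Brownian motion on the unitary group. Frahm and Pichard \cite{FP} solved this model for the orthogonal-unitary (OE-UE) crossover with equal leads. Kumar and Pandey \cite{KP} solved it for arbitrary leads and also for the symplectic-unitary (SE-UE) crossover. The model is phenomenological, however. Its time parameter has to be matched to the flux, and its parametric correlations agree with microscopic theory only for small changes of flux \cite{FP,Rau}.

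The second is to start from the Pandey-Mehta Hamiltonian \cite{PM}, or from a symmetric cavity attached to a non-reciprocal stub \cite{BB}. Here supersymmetry has given the average conductance \cite{PW}, the statistics of phase shifts and delay times \cite{FSS} and, recently, the distribution of a single off-diagonal element of $S$ \cite{GAG}. The variance of the conductance is known in the limit of many channels \cite{Frahm}. To our knowledge, the exact variance and the jpd of the transmission eigenvalues have not been found for a general number of channels. Nor is it clear that a single parameter suffices: a circulator breaks the symmetry strongly in a few channels, and a field breaks it weakly in many.

Our purpose is to determine which crossover ensembles exist, and to solve all of them. We impose two properties shared by the circular ensembles, namely invariance under time-reversal symmetric mixing of the channels and consistency under the closing of channels. We show that the extreme ensembles with these properties are the stub models and their limits, and we compute the distribution of $S$ in each. We then locate the Pandey-Mehta Hamiltonian in this family. The results of \cite{KP} for the level density and the low moments turn out to hold for the microscopic model once each exponential of the Brownian time is replaced by a double integral. Throughout, the leads are ideal and the energy is fixed.

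Several ideas are taken from asymptotic representation theory. Closing a channel is the canonical projection $\U(n+1)\to\U(n)$ of Neretin and Olshanski \cite{Ner,Ols}; moments connected with it are computed in \cite{CM}. The quantity conserved in our lemma \ref{close} is analogous to the block label for virtual permutations in \cite{KOV}. The classification is modelled on that of unitarily invariant infinite Hermitian matrices \cite{OV}. The link between averaged Giambelli identities and determinantal processes is due to \cite{BOS}.

Section \ref{secM} defines the ensembles and states the three main theorems, which are proved in sections \ref{secE}--\ref{secH}. Section \ref{secT} treats the transmission eigenvalues and the conductance. Section \ref{secB} makes the comparison with the Brownian motion model and with semiclassical theory, and section \ref{secC} concludes. Three technical derivations are given in the appendices.

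\section{The Crossover Ensembles}
\label{secM}

We write $\eps=1$ for the OE-UE crossover and $\eps=-1$ for the SE-UE crossover. In the latter case all channel numbers include spin and are even. Let $J_n$ be the unit matrix if $\eps=1$, and the direct sum of $n/2$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ if $\eps=-1$. We multiply the conventional scattering matrix on the right by $J_n$. This leaves the transmission eigenvalues unchanged, and time-reversal symmetry becomes $S^T=\eps S$. The COE or CSE is then the law of $C_n=QJ_nQ^T$, with $Q$ Haar distributed in $\U(n)$.

If the last $k$ channels of $U\in\U(n+k)$ are terminated by a scatterer $B\in\U(k)$, the remaining $n\ge1$ channels have the unitary scattering matrix
\begin{equation}
U\star B=U_{11}+U_{12}B(1-U_{22}B)^{-1}U_{21}.
\end{equation}
Terminations may be carried out in stages and in any order, since each eliminates variables from the same linear system. The stub model is $C_{n+k}\star B$.

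A law or a function on $\U(n)$ is \emph{isotropic} if it is invariant under $S\mapsto QSQ^T$ for all $Q\in\U(n)$. If $U$ is isotropic, then $U\star B$ is defined almost surely, because $U$ and $e^{i\theta}U$ have the same law, and it is again isotropic. A \emph{consistent ensemble} is a sequence of isotropic laws, of matrices $S_n\in\U(n)$, such that $S_{n+k}\star J_k$ has the law of $S_n$ for all $n$ and $k$. In words, narrowing the leads by a perfect mirror gives the same cavity with fewer channels.

\subsection*{Twisted characters}

Put $m=\lfloor n/2\rfloor$. The eigenvalues of $S\bar S$ are $-e^{\pm i\phi_j}$ with $0\le\phi_j\le\pi$, $j=1,\dots,m$, together with $1$ if $n$ is odd. They determine $S$ up to $S\mapsto QSQ^T$ \cite{HS}. For a partition $\mu$ with at most $m$ parts, let
\begin{equation}\label{chi}
\chi_\mu(S)=(-1)^{|\mu|}\frac{\det[\sin\ell_i\phi_j]_{i,j=1}^m}{\det[\sin\delta_i\phi_j]_{i,j=1}^m},
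\qquad \delta_i=\frac{n+1}2-i,\quad \ell_i=\mu_i+\delta_i .
\end{equation}
Let $\rho_\lambda$ be the irreducible representation of $\U(n)$ with signature $\lambda$. The self-conjugate signatures are $[\mu]=(\mu_1,\mu_2,\dots,-\mu_2,-\mu_1)$, with a middle entry $0$ if $n$ is odd. For each there is a unitary involution $\Theta$ with $\Theta\rho_{[\mu]}(S)\Theta=\rho_{[\mu]}(\bar S)$. Jantzen's twisted character formula \cite{Jan} states that, with a suitable sign of $\Theta$,
\begin{equation}\label{jantzen}
\chi_\mu(S)=\tr\rho_{[\mu]}(S)\Theta .
\end{equation}
By the Peter-Weyl theorem the $\chi_\mu$ are orthonormal for Haar measure, and their span is dense in the continuous isotropic functions. For an isotropic law, Schur's lemma gives
\begin{equation}\label{fourier}
\av{\rho_{[\mu]}(S)}=\av{\chi_\mu}\Theta/\dim\rho_{[\mu]},
\end{equation}
while all other $\av{\rho_\lambda(S)}$ vanish. Thus the numbers $\av{\chi_\mu}$ are the Fourier coefficients of the law.

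We use Frobenius coordinates $\mu=(a_1,\dots,a_r|b_1,\dots,b_r)$, where $a_i$ and $b_i$ are the arm and leg lengths of the $i$th diagonal box, and call $r$ the rank. We also write
\[
\xi_a=\frac{n+1}2+a,\qquad \eta_b=\frac{n-1}2-b,\qquad b^*=n-1-b,\qquad
\kappa_n(a,b)=\frac{(n+a)!}{a!\,b!\,(n-1-b)!}.
\]

\subsection*{Parameters and main results}

Consider the pairs $\omega=(\gamma,x)$ with $\gamma\ge0$, $1\ge x_1\ge x_2\ge\dots\ge0$ and $\sigma=\gamma+\sum_jx_j<\infty$. Convergence means convergence of $\sigma$ and of each $x_j$. Adding one point $\infty$, approached as $\sigma\to\infty$, gives a compact metrizable space $\Omega$. Define
\begin{equation}\label{Phi}
\EE_\omega(w)=e^{\gamma w}\prod_j(1+x_jw),\qquad
\Phi_\omega(z,y)=\frac{\EE_\omega\big(-4y/(1+y)^2\big)}{\EE_\omega\big(4z/(1-z)^2\big)}
\quad(0<z<1,\ y>0),
\end{equation}
and $\Phi_\infty=0$. We have $0\le\Phi_\omega\le e^{-4\sigma y/(1+y)^2}$. Also $\EE_\omega(w)=e^{\sigma w}\prod_j(1+x_jw)e^{-x_jw}$ with $x_j\le\sigma/j$. Hence $\Phi_\omega(z,y)$ is continuous in $\omega\in\Omega$. For $a\ge0$ and $0\le b<m$ put
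\begin{equation}\label{I}
I_{ab}(\omega)=\eps^{a+b+1}\kappa_n(a,b)^2\int_0^1\!dz\int_0^\infty\!dy\,
\frac{z^a(y^b-\eps y^{b^*})}{z+y}\Big(\frac{1-z}{1+y}\Big)^{n}\Phi_\omega(z,y).
\end{equation}

For $B\in\U(k)$ the eigenvalues of $\frac14(B-\eps B^T)^\dagger(B-\eps B^T)$ are $x_1,x_1,x_2,x_2,\dots$, with an extra zero if $k$ is odd. They measure the non-reciprocity of $B$, and we set $\omega(B)=(0,x)$. Equivalently,
\begin{equation}\label{EB}
\det(1-\eps zB\bar B)=(1-z)^k\,\EE_{\omega(B)}\big(4z/(1-z)^2\big).
\end{equation}
For $\eps=1$ an ideal gyrator has $x_1=1$, and an ideal three-port circulator has $x_1=3/4$.

\begin{theorem}[Exact solution]\label{T1}
For every $\omega\in\Omega$ and every $n$ there is a unique isotropic law $\PP^n_\omega$ on $\U(n)$ such that, for all $\mu$,
\begin{equation}\label{main}
\av{\chi_\mu}=\det\big[I_{a_ib_j}(\omega)\big]_{i,j=1}^r .
\end{equation}
It is weakly continuous in $\omega$, and $(\PP^n_\omega)_n$ is a consistent ensemble. For every $k$ and every $B\in\U(k)$, the stub model $C_{n+k}\star B$ has the law $\PP^n_{\omega(B)}$.
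\end{theorem}

In particular $\PP_0^n$ is the COE or CSE, and $\PP^n_\infty$ is the CUE.

\begin{theorem}[Classification]\label{T2}
Every consistent ensemble is $\big(\int\PP^n_\omega\,d\mathfrak m(\omega)\big)_n$ for a unique probability measure $\mathfrak m$ on $\Omega$.
\end{theorem}

The Pandey-Mehta Hamiltonian is the $M\times M$ matrix $H=X+V$. Here $X$ belongs to the Gaussian orthogonal ($\eps=1$) or symplectic ($\eps=-1$) ensemble with limiting spectrum $[-2,2]$. The matrix $iV$ is an independent multiple of a standard Gaussian real antisymmetric, respectively quaternion-real anti-Hermitian, matrix. With $n$ ideally coupled channels, the scattering matrix at zero energy is \cite{Bnkr}
\begin{equation}\label{SK}
S=(1+iK)(1-iK)^{-1}J_n,\qquad K=\text{the upper left $n\times n$ block of }H^{-1}.
\end{equation}

\begin{theorem}[Magnetic field]\label{T3}
Fix $n$ and $\gamma\ge0$, and normalize $V$ by $2\av{\tr V^2}=\gamma$. As $M\to\infty$, the law of \eqref{SK} converges to $\PP^n_{(\gamma,0)}$.
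\end{theorem}

In the notation of \cite{PW} we have $\gamma=2t$, which is proportional to the square of the flux.

\section{Exact Solution}
\label{secE}

\subsection*{Closing channels in Fourier space}

For a signature $\lambda$ of $\U(n)$ put $p_i=\lambda_i+n+1-i$ and $q_i=n+1-p_i$. Its \emph{type} is the pair $(\#\{i:p_i>n\},\#\{i:p_i\le0\})$. Let $\Gamma^*(p)=(p-1)!$ for $p\ge1$ and $\Gamma^*(-a)=(-1)^a/a!$ for $a\ge0$. Let $\Gamma_n(\lambda)$ be the product $\prod_i(-1)^{p_i}\Gamma^*(p_i)\Gamma^*(q_i)$, divided by its value at $\lambda=0$.

\begin{lemma}\label{close}
Let $U$ be Haar distributed in $\U(n+k)$. Then $U\star1$ is Haar distributed in $\U(n)$. Let $f$ be a linear combination of matrix elements of $\rho_\Lambda$, and write $f(S\oplus1_k)=\sum_\lambda f_\lambda(S)$, where $f_\lambda$ belongs in the same sense to $\rho_\lambda$. Then
\[
\av{f(U)\,\big|\,U\star1=S}=\sum_{\lambda\text{ of the same type as }\Lambda}\frac{\Gamma_n(\lambda)}{\Gamma_{n+k}(\Lambda)}\,f_\lambda(S).
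\]
\end{lemma}

The proof is in appendix \ref{appA}. For $\lambda=[\mu]$, the set $\{p_i\}$ is obtained from $\{1,\dots,n\}$ by removing $b_j+1$ and $n-b_j$ and inserting $-a_j$ and $n+1+a_j$. So the type of $[\mu]$ is $(r,r)$, and
\begin{equation}\label{Gam}
\Gamma_n([\mu])=\prod_{j=1}^r\kappa_n(a_j,b_j)^2 .
\end{equation}

\subsection*{Hooks}

The hook Schur functions of a matrix $W$ have the generating function \cite{Mac}
\begin{equation}\label{gen}
\frac{\det(1+yW)}{\det(1-zW)}=1+(z+y)\sum_{a,b\ge0}s_{(a|b)}(W)\,z^ay^b .
\end{equation}
If $v$ is an eigenvalue of $W=S\bar S$, the choice $y=-1/v$ gives $v^{a+1}=\sum_{b<n}(-v)^{-b}s_{(a|b)}$. Put $v=-e^{\pm i\phi_j}$, multiply by $e^{\pm i(n-1)\phi_j/2}$ and subtract the two equations. Since $\eta_{b^*}=-\eta_b$,
\[
\sin\xi_a\phi_j=(-1)^{a+1}\sum_{b<m}\big[s_{(a|b)}-s_{(a|b^*)}\big]\sin\eta_b\phi_j .
\]
The set $\{\ell_i\}$ is obtained from $\{\delta_i\}=\{\eta_b:b<m\}$ by replacing the $\eta_{b_j}$ by the $\xi_{a_j}$. Substitute the last equation in \eqref{chi}. Reordering the rows gives the sign $(-1)^{\sum b_j}$, and $|\mu|=\sum_j(a_j+b_j+1)$. We obtain the Giambelli identity
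\begin{equation}\label{giam}
\chi_\mu=\det\big[\chi_{(a_i|b_j)}\big],\qquad
\chi_{(a|b)}(S)=s_{(a|b)}(S\bar S)-s_{(a|b^*)}(S\bar S).
\end{equation}

Now fix $B\in\U(k)$ and put $M=n+k$. Let $h_j$ and $e_j$ be the complete and elementary symmetric functions of the eigenvalues of $B\bar B$, taken to be zero for $j<0$. They are unchanged when $B$ is replaced by $B^{-1}$, and $e_j=e_{k-j}$. Therefore
\[
\beta(b',b)=e_{b'-b}-e_{b'-b^*}
\]
changes sign under $b'\mapsto M-1-b'$. The left side of \eqref{gen} is multiplicative under direct sums, so \eqref{giam} gives
\begin{equation}\label{branch}
\chi_{(a'|b')}(S\oplus B^{-1})=\sum_{a\le a'}\sum_{b<m}h_{a'-a}\,\beta(b',b)\,\chi_{(a|b)}(S)+(\text{a term independent of }S).
\end{equation}
Let $\nu=(a'_1,\dots,a'_r|b'_1,\dots,b'_r)$ have the same rank as $\mu$, and insert \eqref{branch} in the determinant for $\chi_\nu$. The terms independent of $S$ contribute only minors of $[\chi_{(a|b)}(S)]$ of size less than $r$, that is, characters of smaller rank. By the Cauchy-Binet formula, the coefficient of $\chi_\mu(S)$ in $\chi_\nu(S\oplus B^{-1})$ is thus $\det[h_{a'_i-a_j}]\det[\beta(b'_i,b_j)]$.

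We have $U\star B=(U(1\oplus B))\star1$. Apply lemma \ref{close} to $f(U)=\chi_\nu(U(1\oplus B^{-1}))$ and use \eqref{Gam}. The result is
\begin{equation}\label{overlap}
\int_{\U(M)}\chi_\nu(U)\chi_\mu(U\star B)\,dU=
\prod_{j=1}^r\frac{\kappa_n(a_j,b_j)^2}{\kappa_M(a'_j,b'_j)^2}\;\det[h_{a'_i-a_j}]\,\det[\beta(b'_i,b_j)],
\end{equation}
and the integral vanishes if the ranks of $\mu$ and $\nu$ differ.

\subsection*{Proof of theorem \ref{T1}}

Let $C_M(\tau)$ be $C_M$ multiplied by an independent Brownian motion on $\U(M)$ started at $1$. Its density is $\sum_\nu e^{-\tau c_\nu}\chi_\nu(J_M)\chi_\nu$, where $c_\nu\ge0$ are the Casimir eigenvalues. So $\av{\chi_\mu(C_M(\tau)\star B)}$ is the sum over $\nu$ of \eqref{overlap} multiplied by $e^{-\tau c_\nu}\chi_\nu(J_M)$. As $\tau\to0$, $C_M(\tau)\star B\to C_M\star B$ almost surely.

Put $\tau=0$ in the sum and use \eqref{giam} for $\chi_\nu(J_M)$. Since $\kappa_M(a',b')$ is a function of $a'$ times a function of $b'$, the Cauchy-Binet formula applies to the sums over the $a'_i$ and over the $b'_i$. It gives $\det[I'_{a_ib_j}]$, where
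\[
I'_{ab}=\kappa_n(a,b)^2\sum_{a'\ge0}\ \sum_{b'<\lfloor M/2\rfloor}h_{a'-a}\,\beta(b',b)\,\frac{\chi_{(a'|b')}(J_M)}{\kappa_M(a',b')^2}.
\]
We shall see that this series converges absolutely, which justifies both the limit and the resummation.

We have $J_M\bar J_M=\eps1_M$. Under $b'\mapsto M-1-b'$ the factor $\kappa_M$ is even and $\beta$ is odd. Hence we may replace $\chi_{(a'|b')}(J_M)$ by
\begin{equation}\label{dimhook}
s_{(a'|b')}(\eps1_M)=\eps^{a'+b'+1}\frac{\kappa_M(a',b')}{a'+b'+1}
\end{equation}
and sum over $0\le b'\le M-1$. Next,
\begin{equation}\label{beta}
\frac1{(a'+b'+1)\,\kappa_M(a',b')}=\int_0^1\!dz\int_0^\infty\!dy\,\frac{z^{a'}y^{b'}}{z+y}\Big(\frac{1-z}{1+y}\Big)^M .
\end{equation}
Indeed, put $z=(1-s)t$ and $y=(1-s)(1-t)/s$ with $0<s,t<1$. Then $(1-z)/(1+y)=s$ and $dz\,dy/(z+y)=ds\,dt/s$, and the integral is a product of two beta integrals. Under the integral sign the two sums are
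\begin{gather*}
\sum_{a'}h_{a'-a}(\eps z)^{a'}=\frac{(\eps z)^a}{\det(1-\eps zB\bar B)},\\
\sum_{b'}\beta(b',b)(\eps y)^{b'}=\eps^b(y^b-\eps y^{b^*})\det(1+\eps yB\bar B).
\end{gather*}
Absolute convergence follows from $\sum_j|h_j|z^j\le(1-z)^{-k}$ and $k<M$. By \eqref{EB} we get $I'_{ab}=I_{ab}(\omega(B))$. This proves \eqref{main} for the stub model.

Every finite sequence $x$ occurs for some $B$, so the points $\omega(B)$ are dense in $\Omega$. The right side of \eqref{main} is continuous on $\Omega$ by dominated convergence. As $\U(n)$ is compact and the $\av{\chi_\mu}$ determine an isotropic law, $\PP^n_\omega$ exists for all $\omega$ and is unique and continuous.

It remains to check consistency. The matrix $C_{n+k+j}\star J_j$ is isotropic and time-reversal symmetric, so it has the law of $C_{n+k}$. Interchanging the terminations by $J_j$ and by $B$ shows that $(\PP^n_{\omega(B)})_n$ is consistent. This passes to the limit, because $U\mapsto U\star J_j$ is continuous almost everywhere for any isotropic law. \qed

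\begin{corollary}\label{det}
Suppose that $\omega\neq\infty$ and that $\EE_\omega$ is not a polynomial, as is the case whenever $\gamma>0$. Put
\[
f_b(\phi)=\sin\eta_b\phi-\sum_{a\ge0}(-1)^aI_{ab}(\omega)\sin\xi_a\phi .
\]
Then $\PP^n_\omega$ has the density $\det[f_{i-1}(\phi_j)]/\det[\sin\delta_i\phi_j]$ with respect to Haar measure. The angles $\phi_j$ form a determinantal process on $[0,\pi]$ with kernel $\frac2\pi\sum_{b<m}\sin(\eta_b\phi)f_b(\phi')$.
\end{corollary}

\begin{proof}
As $z\to1$, $\Phi_\omega$ vanishes faster than any power of $1-z$, uniformly in $y$. So $I_{ab}$ decays faster than any power of $a$, and $\sum_\mu\av{\chi_\mu}\chi_\mu$ converges uniformly. With the signs found in \eqref{giam}, this series is the Cauchy-Binet expansion of the stated density. By the orthonormality of the $\chi_\mu$, the Haar jpd of the angles is proportional to $\det[\sin\delta_i\phi_j]^2$. Under $\PP_\omega^n$ it is therefore proportional to $\det[\sin\delta_i\phi_j]\det[f_{i-1}(\phi_j)]$. The kernel follows from $\frac2\pi\int_0^\pi\sin(\eta_b\phi)f_{b'}(\phi)\,d\phi=\delta_{bb'}$.
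\end{proof}

\subsection*{Normalized coefficients}

Put $w_{ab}(\omega)=I_{ab}(\omega)/I_{ab}(0)$ and $w_\mu(\omega)=\av{\chi_\mu}/\chi_\mu(J_n)$. By \eqref{beta},
\[
I_{ab}(0)=\eps^{a+b+1}\kappa_n(a,b)\Big[\frac1{\xi_a-\eta_b}-\frac\eps{\xi_a+\eta_b}\Big].
\]
This is $(\xi_a^2-\eta_b^2)^{-1}$ times a non-zero function of $a$ and a non-zero function of $b$. Hence
\begin{equation}\label{wmu}
w_\mu=\det\Big[\frac{w_{a_ib_j}}{\xi_{a_i}^2-\eta_{b_j}^2}\Big]\Big/\det\Big[\frac1{\xi_{a_i}^2-\eta_{b_j}^2}\Big].
\end{equation}
Substituting $y\mapsto1/y$ in the part $y>1$ of \eqref{I}, we see that $w_{ab}$ is the average of $\Phi_\omega(z,y)$ over $(0,1)^2$ with the positive weight
\begin{equation}\label{weight}
z^a(y^b-\eps y^{b^*})\Big(\frac{1-z}{1+y}\Big)^n\Big[\frac1{z+y}-\frac\eps{1+zy}\Big].
\end{equation}
In particular $0\le w_{ab}\le1$.

\section{Classification}
\label{secK}

We prove theorem \ref{T2}. Let $(S_n)$ be a consistent ensemble. The idea is to use $S_M$, for large $M$, as a stub.

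\emph{Existence.} Fix $n$ and let $M>n$. By the polar decomposition \cite{Bnkr}, $C_{n+M}$ has the law of
\[
(Q\oplus Q')(C'\oplus J_{M-n})(Q\oplus Q')^T,\qquad
C'=\begin{pmatrix}-\varrho J_n&\sqrt{1-\varrho^2}\,J_n\\ \sqrt{1-\varrho^2}\,J_n&\varrho J_n\end{pmatrix}.
\]
Here $Q\in\U(n)$ and $Q'\in\U(M)$ are Haar distributed, $\varrho$ is diagonal and commutes with $J_n$, and the three are independent. The mean reflection is $\av{\tr\varrho^2}=n-nM/(n+M+\eps)$, which tends to zero. Taking $S_M$ independent of all these, we have
\[
C_{n+M}\star S_M=Q(C'\star S')Q^T,\qquad S'=(Q'^TS_MQ')\star J_{M-n}.
\]
By isotropy and consistency $S'$ has the law of $S_n$, and it is independent of $Q$. For $\|\varrho\|\le1/2$ we have $C'\star S'=J_nS'J_n+O(\|\varrho\|)$. The matrix $QJ_nS'J_nQ^T=\eps(QJ_n)S'(QJ_n)^T$ has the law of $S_n$, by isotropy. So $C_{n+M}\star S_M$ converges in law to $S_n$.

By theorem \ref{T1}, the law of $C_{n+M}\star S_M$ is $\int\PP^n_\omega\,d\mathfrak m_M(\omega)$, where $\mathfrak m_M$ is the law of $\omega(S_M)$. Since $\Omega$ is compact, a subsequence of the $\mathfrak m_M$ has a limit $\mathfrak m$, which does not depend on $n$. By continuity of $\PP_\omega^n$, the law of $S_n$ is $\int\PP^n_\omega\,d\mathfrak m$.

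\emph{Uniqueness.} The ensemble determines $\int w_\mu\,d\mathfrak m$ for all $n$ and $\mu$. Fix $1>z_1>\dots>z_r>0$ and $1>y_1>\dots>y_r>0$. Let $n\to\infty$ with $a_i/n\to z_i/(1-z_i)$ and $b_j/n\to y_j/(1+y_j)<1/2$. By Laplace's method the weight \eqref{weight} for $(a_i,b_j)$ concentrates at $(z_i,y_j)$, so $w_{a_ib_j}\to\Phi_\omega(z_i,y_j)$.

After multiplication by $n^{2r}$, the Cauchy determinant in \eqref{wmu} has a non-zero limit. Moreover $\Phi_\omega$ is a function of $z$ times a function of $y$. Thus $w_\mu\to\prod_i\Phi_\omega(z_i,y_i)$, boundedly in $\omega$. The ensemble therefore determines the $\mathfrak m$-integrals of these products, and by continuity also of those with repeated arguments. The functions $\omega\mapsto\Phi_\omega(z,y)$ are continuous, and they separate the points of $\Omega$, since the limit $y\to0$ gives back $\EE_\omega$. The Stone-Weierstrass theorem shows that $\mathfrak m$ is unique. \qed

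\section{The Pandey-Mehta Hamiltonian}
\label{secH}

We prove theorem \ref{T3}. Following Brouwer's treatment of the invariant classes \cite{Br}, we replace the Gaussian matrix $X$ by the Lorentzian matrix
\begin{equation}\label{lor}
X=-i(1-U)(1+U)^{-1},\qquad U=C_MJ_M^{-1}.
\end{equation}
Appendix \ref{appC} shows that this does not change the limiting law of $K$, even in the presence of $V$.

Let $V'=0\oplus V_0$ be $V$ with its first $n$ rows and columns set to zero. Let $K'$ and $S'$ be given by \eqref{SK} with $H=X+V'$, and put
\[
B=J_{M-n}^{-1}(1-iV_0)(1+iV_0)^{-1}.
\]
The matrix $U$ maps $(1+iX)\psi$ to $(1-iX)\psi$. Write $\psi=(\psi_1,\psi_2)$ in blocks of sizes $n$ and $M-n$. Terminating $U$ by $J_{M-n}B$ imposes $(X\psi)_2=-V_0\psi_2$, and then $\psi_1=K'(X\psi)_1$. Hence
\[
C_M\star B=\big(U\star(J_{M-n}B)\big)J_n=(K'-i)(K'+i)^{-1}J_n=-S' .
\]
The sign is immaterial by isotropy. So, given $V$, the law of $S'$ is exactly $\PP^n_{\omega(B)}$.

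Since $JV_0^TJ^{-1}=-V_0$, the eigenvalues of $V_0$ come in pairs $\pm v_j$, and $B-\eps B^T=-4iJ^{-1}V_0(1+V_0^2)^{-1}$. So $B$ has $x_j=4v_j^2/(1+v_j^2)^2$. In probability, $\|V\|\to0$ and $2\tr V_0^2\to\gamma$. Thus $\omega(B)\to(\gamma,0)$, and the law of $S'$ tends to $\PP^n_{(\gamma,0)}$.

It remains to show that $K-K'\to0$. Fix $V$ and a complex unit vector $u$, and replace $U$ by $\zeta U$ in \eqref{lor}. Then $u^\dagger(X+V')^{-1}u$ is a rational function of $\zeta$ which is real for $|\zeta|=1$ and has positive imaginary part for $|\zeta|<1$. By the mean value property, its law for uniform $\zeta$ on the circle is the Cauchy law whose complex parameter is the value at $\zeta=0$. This value is $u^\dagger(V'-i)^{-1}u$, of modulus at most one. As $\zeta U$ has the law of $U$, the variables $u^\dagger(X+V')^{-1}u$ are tight, uniformly in $M$, $V$ and $u$.

Let $Z$ be an orthonormal frame for the span of the first $n$ basis vectors and their images under $V$. It has at most $2n$ columns, and $V-V'=Z\Delta Z^\dagger$ with $\|\Delta\|\le2\|V\|\to0$. By polarization $G=Z^\dagger(X+V')^{-1}Z$ is tight. Since $Z^\dagger(X+V)^{-1}Z=(1+G\Delta)^{-1}G$, we get $K-K'\to0$ in probability. \qed

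\section{Transmission Eigenvalues and Conductance Properties}
\label{secT}

Let the leads carry $N_1$ and $N_2$ channels, with $n=N_1+N_2$. Put $N=\min(N_1,N_2)$ and $\alpha=|N_1-N_2|$. In the CUE the transmission eigenvalues $T_1,\dots,T_N$ have the jpd $P_{\rm UE}\propto\prod_{i<j}(T_i-T_j)^2\prod_jT_j^\alpha$. The Jacobi polynomials $\pi_k(T)=\sqrt{2k+\alpha+1}\,P_k^{(0,\alpha)}(2T-1)$ are orthonormal for the weight $T^\alpha$ on $[0,1]$. The symmetric polynomials
\[
\Psi_\mu(T)=\det[\pi_{\mu_i+N-i}(T_j)]\big/\det[\pi_{N-i}(T_j)],
\]
where $\mu$ has at most $N$ parts, form an orthonormal basis for $P_{\rm UE}$.

\begin{theorem}\label{T4}
For all $N_1,N_2$ and $\omega\in\Omega$, the law of the transmission eigenvalues under $\PP^n_\omega$ is determined by
\begin{equation}\label{Psi}
\av{\Psi_\mu}=(-\eps)^{|\mu|}\,w_\mu\prod_{i=1}^N(\delta_i/\ell_i)^{\eps/2},
\end{equation}
with $w_\mu$ given by \eqref{wmu}. Under the hypothesis of corollary \ref{det}, the jpd is the uniformly convergent series $P_{\rm UE}\sum_\mu\av{\Psi_\mu}\Psi_\mu$, and the level density is
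\begin{equation}\label{R1}
\mathcal R_1(T)=T^\alpha\Big[\sum_{k<N}\pi_k(T)^2
+\sum_{a\ge0}\sum_{b<N}(-\eps)^{a+1}\eps^{b}\Big(\frac{\eta_b}{\xi_a}\Big)^{\eps/2}w_{ab}\,\pi_{N+a}(T)\pi_{N-1-b}(T)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Appendix \ref{appB} proves \eqref{Psi} for every isotropic law, with $w_\mu=\av{\chi_\mu}/\chi_\mu(J_n)$. The series converge as in corollary \ref{det}. By the orthonormality of the $\pi_k$, the one-point marginal of $P_{\rm UE}\Psi_\mu$ vanishes if $\mu$ has rank two or more. For $\mu=(a|b)$ it is $N^{-1}(-1)^bT^\alpha\pi_{N+a}\pi_{N-1-b}$. This gives \eqref{R1}.
\end{proof}

The Brownian motion model is isotropic too. With the time $\tau$ normalized as in \cite{KP}, it has
\begin{equation}\label{brown}
w_{ab}=e^{-\tau(\xi_a^2-\eta_b^2)}=e^{-\tau(a+b+1)(n+a-b)},
\end{equation}
and \eqref{R1} then reduces to the two level densities found there.

Consider the conductance $g=\sum_jT_j$ and the shot-noise power $p=\sum_jT_j(1-T_j)$. Each of $g$, $g^2$ and $p$ is a linear combination of the $\Psi_\mu$ with $|\mu|\le2$. By \eqref{Psi} their averages are affine functions of $w_{00}$, $w_{10}$ and $w_{01}$, with the same coefficients for all isotropic laws. In \eqref{brown} these are three distinct exponentials, so the coefficients can be read from sections 4 and 5 of \cite{KP}. Put
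\[
A_0=\frac{N_1N_2(N_1-N_2)^2}{n(n^2-4)(n+\eps)},\qquad
A_\pm=\frac{N_1N_2(N_1\pm1)(N_2\pm1)}{n(n\pm1)(n\pm2)(n\pm1+2\eps)},
\]
with the convention that a term with vanishing numerator is absent.

\begin{corollary}\label{mom}
Under $\PP_\omega^n$, for both crossovers and all $N_1,N_2$,
\begin{align*}
\av g&=\frac{N_1N_2}{n}-\eps\,\frac{N_1N_2}{n(n+\eps)}\,w_{00},\\
\av p&=\frac{N_1^2N_2^2}{n(n^2-1)}+\eps A_0w_{00}+A_-w_{01}-A_+w_{10},\\
\operatorname{var}(g)&=\frac{N_1^2N_2^2}{n^2(n^2-1)}+\frac{2\eps A_0}{n}\,w_{00}+A_-w_{01}+A_+w_{10}-\frac{N_1^2N_2^2}{n^2(n+\eps)^2}\,w_{00}^2 .
\end{align*}
\end{corollary}

By theorem \ref{T3}, the results of this section apply to the limit of the Pandey-Mehta Hamiltonian. In that case $w_{ab}$ is the average, with the weight \eqref{weight}, of
\[
\exp\Big[-4\gamma\Big(\frac z{(1-z)^2}+\frac y{(1+y)^2}\Big)\Big].
\]

\section{Comparison with Brownian Motion and Semiclassical Results}
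\label{secB}

Let $n\to\infty$, and let $\omega$ vary so that $4\sigma/n\to\zeta<\infty$. Fix $a,b$ and replace $(z,y)$ by $(z/n,y/n)$. By dominated convergence the normalized weight \eqref{weight} tends in $L^1$ to a multiple of $z^ay^be^{-z-y}/(z+y)$. Under this weight $z+y$ has the gamma law of shape $a+b+1$. Since $\ln\EE_\omega(w)=\sigma w+O(\sigma w^2)$ for small $w$, we have $\Phi_\omega\to e^{-\zeta(z+y)}$. Hence
\[
w_{ab}\to(1+\zeta)^{-(a+b+1)},
\]
and corollary \ref{mom} gives
\begin{gather*}
\av g=\frac{N_1N_2}n-\frac{\eps N_1N_2}{n^2(1+\zeta)}+o(1),\qquad
\av p=\frac{N_1^2N_2^2}{n^3}+\frac{\eps N_1N_2(N_1-N_2)^2}{n^4(1+\zeta)}+o(1),\\
\operatorname{var}(g)=\frac{N_1^2N_2^2}{n^4}\Big[1+\frac1{(1+\zeta)^2}\Big]+o(1).
\end{gather*}
For $\eps=1$ these are the line shapes of semiclassical and perturbation theory \cite{Bnkr,Frahm,BHMH}. They hold for every $\zeta$, and they depend on the symmetry breaking only through $\sigma$. By \eqref{brown}, the Brownian motion model has the same limits if $n\tau=\ln(1+\zeta)$. For a fixed number of channels, however, no choice of $\tau$ is exact.

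\begin{corollary}
For $0<\tau<\infty$ and any $N_1,N_2$, the law of the transmission eigenvalues in the Brownian motion model differs from their law in every consistent ensemble.
\end{corollary}

\begin{proof}
Otherwise theorem \ref{T2} and \eqref{Psi} would give $\int w_{a0}\,d\mathfrak m=e^{-\tau(a+1)(n+a)}$ for all $a$. If $\mathfrak m$ is concentrated at $\infty$, the left side is zero. If not, $\int\Phi_\omega\,d\mathfrak m$ is positive on $(0,1)^2$. The total mass of \eqref{weight} decreases with $a$, so the region $z>1/2$ shows that the left side is at least $c\,2^{-a}$ with $c>0$. Both cases are impossible.
\end{proof}

\section{Conclusion}
\label{secC}

Isotropy and consistency determine the ensembles that lie between the COE or CSE and the CUE. Apart from mixtures, they are described by a field strength $\gamma$ and a sequence of non-reciprocities $x_j$, and all are solved by \eqref{main}. With many channels the low moments see only the sum $\gamma+\sum_jx_j$, which accounts for the success of one-parameter descriptions. With few channels the whole function $\EE_\omega$ enters. We have not treated tunnel barriers in the leads, correlations between different energies or fields, or the crossover between the orthogonal and symplectic classes.

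\appendix

\section{Closing one channel}
\label{appA}

We prove lemma \ref{close}. The restriction of $\rho_\Lambda$ from $\U(n+1)$ to $\U(n)$ contains each $\lambda$ with $P_{i+1}\le p_i<P_i$ once, and no other, where $P_i=\Lambda_i+n+2-i$. Neither entry of the type can increase in this step. If the ends of a chain of restrictions have the same type, so do all its members. It therefore suffices to treat $k=1$ and iterate.

Put $S=U\star1$ and write $U=R(S\oplus1)$. The map $U\mapsto S$ commutes with left and right multiplication by $\U(n)$. Right multiplication fixes $R$, so $S$ is Haar distributed and independent of $R$. Left multiplication conjugates $R$, so $\av{\rho_\Lambda(R)}$ commutes with $\U(n)$ and acts on the component $\lambda$ as a scalar $c(\Lambda,\lambda)$. Thus
\[
\av{f(U)\,|\,S}=\sum_\lambda c(\Lambda,\lambda)f_\lambda(S).
\]
We find the scalars by taking $f=\tr\rho_\Lambda$.

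Under the Cayley transform $U\mapsto i(1+U)(1-U)^{-1}$, the map $U\mapsto S$ becomes the passage to the upper left corner of a Hermitian matrix. Let $\Delta$ denote the Vandermonde determinant, and put
\[
\psi^{(n)}_p(x)=\Gamma^*(p)\Gamma^*(q)(1-ix)^{-p}(1+ix)^{-q},\qquad q=n+1-p .
\]
By Weyl's character and integration formulas, the complex measure $\Gamma_n(\lambda)\tr\rho_\lambda(S)\,dS$ gives the eigenvalues of the Cayley transform the density $c_n\Delta(x)\det[\psi^{(n)}_{p_i}(x_j)]$, with $c_n$ independent of $\lambda$.

For a unitarily invariant Hermitian matrix with eigenvalues $x_1<\dots<x_{n+1}$, the eigenvalues $y$ of the corner have the density $n!\,|\Delta(y)/\Delta(x)|$ on the set $x_j<y_j<x_{j+1}$ \cite{Bar}. We integrate over $x$, as is done for polynomial ensembles in \cite{Kui}. The image of $\Gamma_{n+1}(\Lambda)\tr\rho_\Lambda(U)\,dU$ then has the density
\begin{equation}\label{Adet}
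c'_n\,\Delta(y)\det\big[F_{P_i}(y_1),\dots,F_{P_i}(y_n),F_{P_i}(\infty)\big]_{i=1}^{n+1},
\end{equation}
where $F_P(y)=-i\int_{-\infty}^y\psi^{(n+1)}_P(x)\,dx$. Since $\Gamma^*(p+1)=p\,\Gamma^*(p)$ for $p\neq0$,
\[
i\frac{d}{dx}\psi^{(n)}_p=\mathbf 1_{p\ne n+1}\,\psi^{(n+1)}_p-\mathbf 1_{p\ne0}\,\psi^{(n+1)}_{p+1}.
\]
Summing over $p$ gives
\[
F_P=\begin{cases}
-\sum_{p=n+1}^{P-1}\psi_p^{(n)},&P\ge n+2,\\[2pt]
F_1-\sum_{p=1}^{P-1}\psi_p^{(n)},&1\le P\le n+1,\\[2pt]
\sum_{p=P}^{0}\psi_p^{(n)},&P\le0 .
\end{cases}
\]
The rows of \eqref{Adet} thus fall into an upper, a middle and a lower group. If $\Lambda$ has type $(r_+,r_-)$, the upper group has $r_+$ rows and the lower group $r_-$. The last column equals $F_1(\infty)$ in the middle group and zero elsewhere. If the middle group is empty, the determinant vanishes, and no $\lambda$ has the type of $\Lambda$.

Otherwise, subtract from each row of the upper and middle groups the next row of its group, and from each row of the lower group the preceding row of its group, whenever such a row exists. Only row $n+1-r_-$ then has a non-zero last entry. Expansion along the last column gives the sign $(-1)^{r_-}$, and the first $n-r_-$ remaining rows carry a minus sign. The total sign $(-1)^n$ does not depend on $\Lambda$.

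Up to this sign, the $i$th remaining row is the sum of $\psi_p^{(n)}$ over $P_{i+1}\le p<P_i$, restricted to $p>n$ if $i=r_+$ and to $p\le0$ if $i=n+1-r_-$. By multilinearity, the image measure is a constant multiple of $\sum_\lambda\Gamma_n(\lambda)\tr\rho_\lambda(S)\,dS$, summed over the components $\lambda$ that have the type of $\Lambda$. The constant does not depend on $\Lambda$, and $\Lambda=0$ shows that it is one. Hence $c(\Lambda,\lambda)=\Gamma_n(\lambda)/\Gamma_{n+1}(\Lambda)$ for these components, and it is zero for the others. \qed

\section{Averages of the multivariate Jacobi polynomials}
\label{appB}

We prove \eqref{Psi} for an isotropic law. Let $\mu$ have at most $N$ parts, and put $d=\dim\rho_{[\mu]}$. The representation $\rho_{[\mu]}$ has a unit vector $e$ fixed by $\U(N_1)\times\U(N_2)$, unique up to a phase. The spherical function $\varphi_\mu=(e,\rho_{[\mu]}(S)e)$ equals $\pm d^{-1/2}\Psi_\mu(T)$ \cite{JC}. By \eqref{fourier}, $\av{\varphi_\mu}=(e,\Theta e)\av{\chi_\mu}/d$. Two signs have to be found.

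Let $E$ be the space of the polynomial representation $\rho_\mu$, with an orthonormal basis in which $\rho_\mu(\bar S)=\overline{\rho_\mu(S)}$. The highest component of $\operatorname{End}E$ is $\rho_{[\mu]}$, and transposition restricts to $\pm\Theta$ on it. The trace of $A\mapsto\rho_\mu(S)A^T\rho_\mu(S)^\dagger$ is the Schur function $s_\mu(S\bar S)$. In this function the coefficient of $e^{i\sum\mu_j\phi_j}$ is $(-1)^{|\mu|}$, as it is in $\chi_\mu$, and the lower components do not contribute to it. So transposition restricts to the $\Theta$ of \eqref{jantzen}.

Let $\Pi$ be the projection on a lead with $N$ channels. The element $\rho_\mu(\Pi)$ of $\operatorname{End}E$ is symmetric and is fixed by $\U(N_1)\times\U(N_2)$. Its diagonal matrix element is $s_\mu(\Pi S\Pi S^\dagger)=s_\mu(1-T)$. In this function the coefficient of $\varphi_\mu$ is $|(e,\rho_\mu(\Pi))|^2$. Comparison of leading monomials shows that the coefficient of $(-1)^{|\mu|}\Psi_\mu$ is strictly positive. Hence $\Psi_\mu=(-1)^{|\mu|}d^{1/2}\varphi_\mu$. Also $e$ is a multiple of a component of $\rho_\mu(\Pi)$, so that $\Theta e=e$. Therefore
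\[
\av{\Psi_\mu}=(-1)^{|\mu|}\,w_\mu\,\chi_\mu(J_n)\,d^{-1/2}.
\]

Put $\mathcal D=\prod_{i<j\le m}(\ell_i^2-\ell_j^2)/(\delta_i^2-\delta_j^2)$ and $\mathcal L=\prod_{i\le m}\ell_i/\delta_i$. Weyl's dimension formula gives $d=\mathcal D^2\mathcal L$ for even $n$ and $d=\mathcal D^2\mathcal L^3$ for odd $n$. For $\eps=1$, letting all $\phi_j\to\pi$ in \eqref{chi} gives $\chi_\mu(J_n)=\mathcal D$ for even $n$ and $\mathcal D\mathcal L$ for odd $n$. For $\eps=-1$, letting all $\phi_j\to0$ gives $(-1)^{|\mu|}\mathcal D\mathcal L$. In every case $\chi_\mu(J_n)d^{-1/2}=\eps^{|\mu|}\mathcal L^{-\eps/2}$, which proves \eqref{Psi}. \qed

\section{Gaussian and Lorentzian Hamiltonians}
\label{appC}

We show that the L\'evy-Prokhorov distance between the laws of $K$ for Gaussian and for Lorentzian $X$ tends to zero. The method is to discard the levels far from zero. Constants do not depend on $M$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert-Schmidt norms.

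\subsection*{Properties of the spectra}

Let $D=\operatorname{diag}(d_j)$ contain the eigenvalues of $MX$. For both ensembles the $d_j$ converge locally to the same orthogonal or symplectic sine process \cite{Mehta}, of density $1/\pi$ when counted with multiplicity. For $L\ge1$ we also have
\begin{equation}\label{count}
\av{\#\{|d_j|\le L\}}\le cL,\qquad
\av{\big(\#\{0<d_j\le L\}-\#\{-L\le d_j<0\}\big)^2}\le cL .
\end{equation}
To see this, note that for the Gaussian and circular unitary ensembles the rescaled mean density is bounded, and the variance of a count is at most its mean, since these processes are determinantal. The unitary spectra are obtained by taking alternate points in a superposition of two independent orthogonal spectra, and the symplectic spectra by taking alternate points in one orthogonal spectrum \cite{Mehta,FR}. This transfers the bounds on means and variances to our ensembles. The difference in \eqref{count} has mean zero by symmetry.

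By partial summation, \eqref{count} implies that for $L\ge2$ and $t\ge1$ the four quantities
\begin{equation}\label{sums}
\sum_{|d_j|\le L^2}\frac1{1+|d_j|},\qquad\sum_{|d_j|>L}\frac1{d_j^2},\qquad
\sum_j\frac1{d_j^2+t^2},\qquad\Big|\sum_{L<|d_j|\le L^2}\frac1{d_j}\Big|
\end{equation}
have means $O(\ln L)$, $O(1/L)$, $O(1/t)$ and $O(L^{-1/2})$.

\subsection*{Reduction to a truncation estimate}

The densities of $X$ are proportional to $e^{-cM\tr X^2}$ and $\det(1+X^2)^{-(M+\eps)/2}$. Their logarithmic derivatives under the shift $X\mapsto X-s/M$ are bounded by constant multiples of $|\tr X|$ and $|\tr U|$ respectively, which have bounded means. So this shift changes the law of $X$ by $O(|s|)$ in total variation. It therefore suffices to compare the two ensembles after a shift by an independent $s$, uniform in $[-\delta,\delta]$, for each fixed $0<\delta<1$.

Both ensembles are invariant under the orthogonal or compact symplectic group, and so is $V$. In the eigenbasis of $X$, the shifted $K$ has the law of $(Y^\dagger Y/M)^{-1/2}K_\infty(Y^\dagger Y/M)^{-1/2}$, where
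\[
K_\infty=Y^\dagger(D+\tilde V-s)^{-1}Y .
\]
Here $Y$ is an $M\times n$ real or quaternion-real standard Gaussian matrix, so $Y^\dagger Y/M\to1$. The matrix $\tilde V$ has the law of $MV$, so the variances of its entries converge. The variables $D,\tilde V,Y,s$ are independent.

Let $K_L$ be the same expression with only the indices $|d_j|\le L$ retained. For fixed $L$ it converges in law as $M\to\infty$, with the same limit for both ensembles. Say that an event is \emph{likely} if it fails with probability $O(L^{-c})$ for some $c>0$, uniformly in $M$. We claim that, for large $L$, it is likely that
\begin{equation}\label{step}
\|K_{L^2}-K_L\|\le L^{-1/25}.
\end{equation}
Summing over $L,L^2,L^4,\dots$ then shows that $K_\infty-K_L\to0$ in probability as $L\to\infty$, uniformly in $M$, which completes the comparison.

\subsection*{Proof of the truncation estimate}

Put $t=L^{0.01}$. By Markov's inequality it is likely that the quantities \eqref{sums} exceed the stated orders by at most a factor $L^{0.001}$. Fix such a $D$. Label the indices with $|d_j|\le L$ by $1$, and those with $L<|d_j|\le L^2$ by $2$. For a positive diagonal matrix $\Xi$ on either block, Wick's theorem gives
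\begin{equation}\label{wick}
\av{\|\Xi^{-1/2}\tilde V\Xi^{-1/2}\|^4}\le\av{\tr(\Xi^{-1}\tilde V)^4}\le c\,(\tr\Xi^{-1})^2\tr\Xi^{-2}.
\end{equation}

\emph{Distant levels.} Take $\Xi=|D_2|$. It is likely that the norm in \eqref{wick} is at most $L^{-0.24}$. The Neumann series for $G_2=(D_2+\tilde V_{22}-s)^{-1}$ then gives $\|G_2-D_2^{-1}\|_1\le cL^{-0.24}\tr|D_2|^{-1}$. With \eqref{sums} we get
\[
|\tr G_2|+\|G_2\|_2\le L^{-1/5}.
\]
The Gaussian matrix $Z=(Y_2,\tilde V_{21})$ is independent of $G_2$. Given $G_2$, each entry of $Z^\dagger G_2Z$ has mean $O(|\tr G_2|)$ and variance $O(\|G_2\|_2^2)$. Put
\[
W=(1+|D_1|)^{1/2},\qquad \hat Y=W^{-1}Y_1,\qquad
\Sigma=(1_n\oplus W)^{-1}Z^\dagger G_2Z\,(1_n\oplus W)^{-1}.
\]
The conditional mean of $\|\Sigma\|_2^2$ is at most $cL^{-2/5}(n+\tr W^{-2})^2$. So it is likely that $\|\Sigma\|\le L^{-1/6}$. Likewise it is likely that $\|\hat Y\|\le L^{0.01}$.

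\emph{Nearby levels.} Put $G(z)=(D_1+\tilde V_{11}-z)^{-1}$ and take $\Xi=|D_1-it|$. It is likely that the norm in \eqref{wick} is at most $1/2$. Then $\|\Xi^{1/2}G(it)\Xi^{1/2}\|\le2$, whence
\[
\|WG(it)W\|\le3,\qquad\|G(it)\|_1\le2\tr\Xi^{-1}\le t .
\]
The second bound shows that $D_1+\tilde V_{11}$ has at most $2t^2$ eigenvalues in $[-2,2]$. Since $s$ is uniform, it is likely that $\|G(s)\|\le t^3$. The identity
\[
G(s)=G(it)+(s-it)G(it)^2+(s-it)^2G(it)G(s)G(it)
\]
then shows that $\hat G=WG(s)W$ has norm at most $ct^5=cL^{0.05}$.

\emph{Combining the two.} Label the $n$ channels by $0$. The Schur complement formula gives
\[
K_L=\hat Y^\dagger\hat G\hat Y,\qquad
K_{L^2}=\Sigma_{00}+(\hat Y-\Sigma_{10})^\dagger(\hat G^{-1}-\Sigma_{11})^{-1}(\hat Y-\Sigma_{10}).
\]
The difference is $O(L^{0.02}L^{0.1}L^{-1/6})$, which proves \eqref{step}. \qed

\end{document}
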